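\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\C{{\mathcal C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\title{Exact asymptotics of the stationary measure of polymatroid networks under proportional fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Markovian bandwidth-sharing networks, proportional fairness and balanced fairness give congestion probabilities with the same exponential decay rate. We ask whether these probabilities are also of the same order. We consider stable networks with $N$ classes, generic traffic parameters and a polymatroid capacity set, which covers all trees. For almost every direction $x$, we prove that the proportionally fair stationary measure near $nx$ is equivalent to its large deviations approximation times a constant multiple of $n^{(m-N)/2}$. Here $m$ is the number of distinct times at which classes empty in the fluid model started from $x$. We deduce that on suitable trees the probability of having at least $n$ flows exceeds its balanced fair value by a factor of order $n^{(N-1)/2}$, and that this factor can be created by changing the size distributions while keeping their means.
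\end{abstract}

\section{Introduction}

In a bandwidth-sharing network, flows of classes $i\in I=\{1,\dots,N\}$ arrive according to independent Poisson processes of rates $\lambda_i>0$. The flows of each class share equally the bandwidth allocated to that class. When class-$i$ sizes are exponential with mean $1/\mu_i$, the numbers of flows form a Markov process $X$ on $\Z_+^N$ with rates
$$q(z,z+e_i)=\lambda_i,\qquad q(z,z-e_i)=\mu_i\phi_i(z).$$
The loads are $\rho_i=\lambda_i/\mu_i$, and the allocation $\phi(z)$ belongs to a capacity set $\C$. The proportional fair allocation (PF) maximizes $\sum_i z_i\log\eta_i$ over $\eta\in\C$, and gives nothing to empty classes. Its stationary measure $\pi$ is rarely explicit. Balanced fairness (BF) \cite{BP03} is reversible, has a computable stationary measure, and is commonly used as a substitute.

This substitution can be justified at three levels of precision:
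\begin{enumerate}
\item \emph{equality}: the two stationary measures coincide;
\item \emph{same order}: the ratio of the two probabilities of heavy congestion stays bounded;
\item \emph{same exponent}: the two probabilities have the same exponential decay rate.
\end{enumerate}
Property (1) holds only for special topologies \cite{BP03}. Massouli\'e \cite{M07} showed that the rate function of BF is
$$R(x)=\max_{\eta\in\C}\sum_i x_i\log\frac{\eta_i}{\rho_i}.$$
He also introduced a reversible modification of PF (mPF), with stationary measure proportional to $e^{-R}$, and conjectured (3). Jonckheere and L\'opez \cite{JL} established (3) for exponential sizes, and for general sizes on monotone networks such as trees. The other results on $\pi$ that we know of are exponential tail bounds \cite{STZ} and heavy-traffic limits or bounds \cite{KKLW,WMSY,VZZ}. The heavy-traffic results also point to insensitivity, that is, to a dependence on the traffic through $\rho$ alone. Property (2) is the one needed to estimate a small overflow probability, and it does not seem to have been examined.

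We compute the factor that separates $\pi$ from $e^{-R}$, and find that (2) fails. We work throughout with a \emph{polymatroid} capacity set
$$\C=\Big\{\eta\in\R_+^N:\ \sum_{i\in S}\eta_i\le f(S)\text{ for all }S\subset I\Big\},$$
where $f$ is nondecreasing and submodular and $f(\emptyset)=0$. This includes all tree networks, as well as server pools with an arbitrary compatibility graph \cite{BCSV}. We always assume stability: $f(S)>0$ for $S\ne\emptyset$, and
$$\gamma:=\max_{S\ne\emptyset}\frac{\sum_{i\in S}\rho_i}{f(S)}<1 .$$
The answer is read from the fluid model
\begin{equation}\label{fluid}
\dot y_i=\big(\lambda_i-\mu_i\phi_i(y)\big)1_{\{y_i>0\}},\qquad y(0)=x,
\end{equation}
in which a coordinate stays at $0$ once it gets there. Every class empties in finite time, and several classes may empty together. Let $m(x)$ be the \emph{number of distinct emptying times}.

Two genericity conditions are defined in Section \ref{sec:prop}. The parameters are \emph{nondegenerate} if they avoid finitely many explicit equalities, which is true for almost all $(\lambda,\mu)$. A point $x$ is \emph{regular} if classes that empty together have the same per-flow rate just before they do.

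\begin{theorem}\label{thm:main}
Consider a stable, nondegenerate polymatroid network with exponential sizes. Almost every $x\in(0,\infty)^N$ is regular. For each regular $x\in(0,\infty)^N$ there is $H(x)\in(0,\infty)$ such that
$$\pi(z_n)\sim H(x)\,n^{(m(x)-N)/2}\,e^{-R(z_n)}\qquad\text{whenever } z_n/n\to x .$$
\end{theorem}

In this setting the theorem gives an asymptotic equivalent for the ratio $\pi^{PF}/\pi^{mPF}$, whose logarithm is bounded in Theorem 1 of \cite{JL}. Unlike $R$, the integer $m(x)$ depends on the mean sizes when the loads are fixed.

This dependence remains visible in the total number of flows $|X|$. Suppose that the maximum defining $\gamma$ is attained by a unique set $S^*$, the \emph{bottleneck}. Let $x^*$ be the probability vector proportional to $\rho$ on $S^*$ and zero elsewhere. Call $A\subset I$ \emph{admissible} if the other classes remain stable when $A$ permanently takes all the bandwidth it can:
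$$\sum_{i\in S}\rho_i<f(A\cup S)-f(A)\qquad\text{for all nonempty }S\subset I\setminus A .$$
The sets $\emptyset$, $S^*$ and $I$ are admissible. Let $m^*$ be the largest $k$ for which there is a chain $\emptyset=A_0\subsetneq\dots\subsetneq A_k=S^*$ of admissible sets. It depends only on $f$ and $\rho$.

\begin{theorem}\label{thm:tail}
Consider a stable, nondegenerate polymatroid network with exponential sizes and a unique bottleneck, in steady state. The constants $C$ below are positive and may differ.
\begin{enumerate}[(a)]
\item Under BF, $\P(|X|\ge n)\sim C\gamma^n$. Under PF, if $x^*$ is regular, then $1\le m(x^*)\le m^*$ and
$$\P(|X|\ge n)\sim C\,n^{(m(x^*)-1)/2}\,\gamma^n .$$
If $m^*=1$, then $x^*$ is regular.
\item Keep $\rho$ fixed and let $\mu$ vary among nondegenerate values. If $\max_i\mu_i/\min_i\mu_i$ is close enough to $1$, then $x^*$ is regular and $m(x^*)=1$. For a nonempty open set of $\mu$, it is regular and $m(x^*)=m^*$.
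\item Keep the arrival rates and the mean sizes fixed. There are size distributions, each a mixture of two exponentials, for which $\P(|X|\ge n)\sim C\,n^{(m^*-1)/2}\gamma^n$ under PF.
\end{enumerate}
\end{theorem}

Under these assumptions, the PF and BF tails of $|X|$ are therefore of the same order for all nondegenerate $\mu$ if and only if $m^*=1$. On a tree with two classes, a factor $\sqrt n$ appears when $\mu_2/\mu_1$ crosses an explicit threshold (Example \ref{ex:two}). There are trees with $m^*=N$ for every $N$ (Example \ref{ex:N}). On those trees the insensitive upper bound given by stochastic comparison has the best possible order (Remark \ref{rem:sharp}).

The proof follows the process backwards in time from a congested state, a classical approach to rare events \cite{SW}. Between emptying times we compare $\pi$ with $e^{-R}$, in the spirit of the change of measure in \cite{JL}. The correction we obtain is the analogue of the WKB prefactor derived for smooth irreversible diffusions by Bouchet and Reygner \cite{BR}, and it is of order one. The powers of $n$ arise when the trajectory meets the boundary of the orthant. There we use the time change that turns a processor-sharing queue into a branching process \cite{G92}. Exact asymptotics for other queueing networks are mostly obtained from Markov additive or analytic methods, which rely on spatially homogeneous rates \cite{FM,Mi}.

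Section \ref{sec:prop} describes the allocation and the fluid model, and gives examples. Theorem \ref{thm:main} is proved in Section \ref{sec:exact} and Theorem \ref{thm:tail} in Section \ref{sec:tail}.

\section{Properties of proportional fairness on polymatroids}\label{sec:prop}

\paragraph{Notations}
We write $|v|$ for the $l_1$-norm and $\#S$ for the cardinality of $S$. The vector $v_S$ equals $v$ on $S$ and $0$ elsewhere, and is also viewed as an element of $\R^S$. A set $S$ is \emph{tight} for $\eta\in\C$ if $|\eta_S|=f(S)$. The positive constants $\delta$ and $C$ may change from line to line. For $S$ disjoint from $A$ we put $f_A(S)=f(A\cup S)-f(A)$. Submodularity gives $f(S\cap A)+f_A(S\setminus A)\le f(S)$ for all $S$. Hence, for $\zeta\in\R_+^{I\setminus A}$,
\begin{equation}\label{concat}
\eta\in\C\ \text{ and }\ |\zeta_S|\le f_A(S)\text{ for all }S\subset I\setminus A\quad\Longrightarrow\quad \eta_A+\zeta\in\C .
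\end{equation}

\subsection{Prices and blocks}

Part (a) of the next lemma is Fujishige's characterization \cite{F80}, and (b) is a standard consequence.

\begin{lemma}\label{lem:struct}
Let $x\in\R_+^N$ have support $J\neq\emptyset$.
\begin{enumerate}[(a)]
\item A vector $\eta\in\C$ with support $J$ equals $\phi(x)$ if and only if all the sets $\{i\in J:x_i/\eta_i\ge a\}$ are tight for $\eta$.
\item For $i\in J$, with the convention $1/0=\infty$,
\begin{equation}\label{minmax}
\frac1{\phi_i(x)}=\min_{A\not\ni i}\ \max_{i\in B\subset I\setminus A}\ \frac{|x_B|}{x_i\,f_A(B)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p_i=x_i/\eta_i$ on $J$ and $p_i=0$ elsewhere. By concavity, $\eta=\phi(x)$ if and only if $\eta$ maximizes $\langle p,\cdot\rangle$ on $\C$. We have $\langle p,\eta\rangle=\int_0^\infty|\eta_{\{p\ge a\}}|\,da$, while the greedy algorithm \cite{E70} shows that the maximum is $\int_0^\infty f(\{p\ge a\})\,da$. This proves (a).

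Now take $\eta=\phi(x)$. For the tight set $A=\{p>p_i\}$ and any $B$ disjoint from it, $|x_B|\le p_i|\eta_B|\le p_if_A(B)$. Conversely, given $A\not\ni i$, put $W=\{p\ge p_i\}$ and $B=W\setminus A$. Then
$$|x_B|\ge p_i|\eta_B|\ge p_i\big(f(W)-f(W\cap A)\big)\ge p_if_A(B).\qedhere$$
\end{proof}

We call $p_i=x_i/\phi_i(x)$ the \emph{price} of class $i\in J$. The \emph{blocks} of $x$ are the maximal sets of classes having a common price. If $B$ is a block and $A$ is the set of classes of higher price, then
\begin{equation}\label{block}
\phi_i(x)=f_A(B)\,\frac{x_i}{|x_B|},\qquad i\in B .
\end{equation}
Each block is thus served as a processor-sharing queue. Formula \eqref{minmax} has the following consequences on $\{x_i>0\}$.
\begin{enumerate}[(P1)]
\item The function $\phi_i$ is locally Lipschitz. It extends to a continuous function of the ratios $(x_j/x_i)_{j\ne i}\in[0,\infty]^{N-1}$.
\item We have $\phi_i(x)\ge\delta x_i/|x|$, by taking $A=\emptyset$.
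\item Let $a\in[0,1]$, and suppose that $x'_j/x'_i\le L\max(1,x_j/x_i)^{1+a}$ for all $j$. Then $\phi_i(x')\ge\delta\phi_i(x)^{1+a}/L$. Indeed, if $A$ is optimal for $x$, then $x_j/x_i\le f(I)/\phi_i(x)$ for $j\notin A$, and the same $A$ can be used for $x'$.
\item The price $p_i$ is nondecreasing in $x$. The network is therefore monotone in the sense of \cite{BP04,JL}.
\end{enumerate}
The function $R$ is convex and $1$-homogeneous. By (P1) and (P2) it is continuous on $\R_+^N$, and $\partial_iR=\log(\phi_i/\rho_i)$ on $\{x_i>0\}$. Since $\rho/\gamma\in\C$, we also have $R(x)\ge|x|\log(1/\gamma)$.

\subsection{Residual networks}

If $U$ is admissible, the classes of $I\setminus U$ with the rank function $f_U$ form a stable polymatroid network, the \emph{residual network} of $U$. We write $\phi^U$, $R^U$ and $\pi^U$ for its allocation, rate function and stationary measure. Thus $\pi^\emptyset=\pi$, and we set $\pi^I=1$.

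\begin{lemma}\label{lem:dec}
Let $U\ne\emptyset$ be admissible and $V=I\setminus U$. There is $\epsilon_0>0$ such that, whenever $|x_V|<\epsilon_0\min_{i\in U}x_i$,
$$\phi(x)=\phi(x_U)+\phi^U(x_V),\qquad R(x)=R(x_U)+R^U(x_V).$$
\end{lemma}

\begin{proof}
The proposed allocation is in $\C$ by \eqref{concat}. Its prices are at least $\min_Ux_i/f(I)$ on $U$, and at most $C|x_V|$ on $V$ by (P2). For small $\epsilon_0$ all their upper level sets are therefore tight, and Lemma \ref{lem:struct}(a) applies.
\end{proof}

\subsection{The fluid model}

Let $A,B$ be disjoint sets with $f_A(B)>0$. There is a unique $\kappa=\kappa^{A,B}<\min_B\mu_i$ such that the \emph{profile}
$$\eta^{A,B}_i=\frac{\lambda_i}{\mu_i-\kappa},\qquad i\in B,$$
has total mass $f_A(B)$. The sign of $\kappa$ is that of $f_A(B)-|\rho_B|$. While \eqref{block} holds, the fluid equation on $B$ reads
\begin{equation}\label{matrix}
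\dot y_B=\frac{My_B}{|y_B|},\qquad M=\lambda_B\mathbf 1^{\top}-f_A(B)\,\mathrm{diag}(\mu_B).
\end{equation}
The off-diagonal entries of $M$ are positive. The profile is its Perron eigenvector, with eigenvalue $-\kappa f_A(B)$.

\begin{definition}
The parameters are \emph{nondegenerate} if
$$\text{(N1)}\quad\kappa^{A,B}\ne0,\qquad\qquad\text{(N2)}\quad\kappa^{A,B}\ne\kappa^{A\cup B,B'},$$
for all disjoint sets for which these numbers are defined.
\end{definition}

Condition (N1) removes finitely many hyperplanes of loads. Fix $\rho$ satisfying it. Multiplying $\mu_B$ by a constant multiplies $\kappa^{A,B}$ by that constant and leaves $\kappa^{A\cup B,B'}$ unchanged. Hence (N2) holds on an open set of $\mu$ of full measure. Nondegeneracy passes to residual networks. It also implies
\begin{equation}\label{nowall}
|\eta^{A,B}_S|\ne f_A(S)\qquad\text{for }\emptyset\ne S\subsetneq B,
\end{equation}
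since equality would give $\kappa^{A,S}=\kappa^{A\cup S,B\setminus S}$. We assume nondegeneracy from now on.

\begin{proposition}\label{prop:fluid}
Let $x\neq0$ have admissible support $W$, and let $y$ solve \eqref{fluid}. The first emptying time $T$ is finite. Let $U$ be the support of $y(T)$.
\begin{enumerate}[(a)]
\item For almost every $t<T$, the ordered partition into blocks is constant on a neighbourhood of $y(t)$ in $\R^W$.
\item There is a partition $B_1,\dots,B_r$ of $W\setminus U$ whose members are blocks of $y(t)$ for all $t<T$ close to $T$. Put $A_j=U\cup B_1\cup\dots\cup B_{j-1}$. Each $A_j$ is admissible, the direction of $y_{B_j}(t)$ converges to that of $\eta^{A_j,B_j}$ as $t\uparrow T$, and
\begin{equation}\label{interior}
|\eta_S^{A_j,B_j}|<f_{A_j}(S)\qquad\text{for }\emptyset\ne S\subsetneq B_j .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
As in \cite{M07}, $\frac d{dt}R(y)=\sum_{i\in W}\mu_i(\rho_i-\phi_i)\log(\phi_i/\rho_i)$. All terms are nonpositive. Since $W$ is tight, some class has $\phi_i\ge\rho_i/\gamma$. So the derivative is at most $-\delta$, and $T<\infty$.

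\paragraph{First step: proof of (a).}
Consider a point at which no block $B$, with $A$ as in \eqref{block}, has a nonempty proper subset $S$ with $|\phi_S|=f_A(S)$. By \eqref{concat} and Lemma \ref{lem:struct}(a), the same formulas \eqref{block} hold nearby. So the partition is locally constant there.

Now fix $A,B,S$. Let $E$ be the set of times at which \eqref{block} holds and the linear form $\Lambda(v)=f_A(B)\sum_Sv_i-f_A(S)\sum_Bv_i$ vanishes at $y_B(t)$. A $C^1$ function vanishing almost everywhere on $E$ has zero derivative almost everywhere on $E$. By \eqref{matrix} and induction, $\Lambda(M^ky_B(t))=0$ for all $k$ and almost all $t\in E$. For such a $t$ we have $\Lambda(e^{sM}y_B(t))=0$ for all $s$. The Perron--Frobenius theorem then gives $\Lambda(\eta^{A,B})=0$, contrary to \eqref{nowall}. Hence $E$ is negligible.

\paragraph{Second step: the allocation converges.}
Put $D(\eta)=\sum_{i\in W}(\mu_i\eta_i-\lambda_i\log\eta_i)$ and $k_i=\mu_i-\lambda_i/\phi_i$, so that $\dot y_i=-\phi_ik_i$. For a block $B$, let $p_B$ be its price and $\bar k_B$ the $\phi$-weighted mean of the $k_i$ on $B$. At the times given by (a), differentiating \eqref{block} yields
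\begin{equation}\label{dissip}
\dot\phi_i=-\frac{\phi_i(k_i-\bar k_B)}{p_B}\quad(i\in B),\qquad
\frac d{dt}D(\phi)=-\sum_B\frac1{p_B}\sum_{j\in B}\phi_j(k_j-\bar k_B)^2 .
\end{equation}
So $D(\phi)$ is nonincreasing and bounded below, and each $\phi_i$, $i\in W$, stays away from $0$ on $[0,T)$.

The inner sum in \eqref{dissip} vanishes only when $\phi_B$ is the profile. Consider a compact interval containing none of the finitely many numbers $\eta_i^{A,B}$. While $\phi_i$ lies in it, the inner sum for the block of $i$ is bounded below, by compactness. Hence $|\dot\phi_i|\le C|\frac d{dt}D(\phi)|$ at those times, and the interval is crossed only finitely often. It follows that $\phi_i(y(t))$ has a limit $\eta_i>0$ as $t\uparrow T$.

\paragraph{Third step: proof of (b).}
For $i\in W\setminus U$, integration gives $p_i(t)=(T-t)(k_i^*+o(1))$, where $k_i^*=\mu_i-\lambda_i/\eta_i\ge0$. The prices on $U$ stay away from $0$. Let $B_1,\dots,B_r$ be the level sets of $k^*$, in decreasing order of $k^*$. For $t$ close to $T$, the sets $A_1,\dots,A_{r+1}=W$ are upper level sets of the prices, hence tight. Therefore $\eta_{B_j}=\eta^{A_j,B_j}$, and $\kappa^{A_j,B_j}$ is the value of $k^*$ on $B_j$. It is positive by (N1), which gives the limiting direction. Feasibility of $\eta$ and \eqref{nowall} give \eqref{interior}. So for $t$ close to $T$ no set strictly between $A_j$ and $A_{j+1}$ is tight, and $B_j$ is a block.

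Finally, $\eta_i>\rho_i$ on $B_j$. Suppose that $A_{j+1}$ is admissible. For $S\subset B_j$ and $S'\subset I\setminus A_{j+1}$, not both empty,
$$f_{A_j}(S\cup S')\ge f_{A_j}(S)+f_{A_{j+1}}(S')\ge|\eta_S|+f_{A_{j+1}}(S')>|\rho_{S\cup S'}| .$$
By downward induction all the $A_j$ are admissible.
\end{proof}

Since $U=A_1$ is admissible, the proposition applies again from $y(T)$, until all classes are empty.

\begin{definition}
A point $x$ with admissible support is \emph{regular} if $r=1$ at each of its emptying times. The origin is regular, with $m(0)=0$.
\end{definition}

\begin{lemma}\label{lem:ae}
If $W\neq\emptyset$ is admissible, almost every $x\in(0,\infty)^W$ is regular.
\end{lemma}

\begin{proof}
We use induction on $\#W$. For $t$ close to $T$,
$$\sum_{i\in B_j}y_i(t)/\mu_i=(T-t)\big(f_{A_j}(B_j)-|\rho_{B_j}|\big).$$
If $r\ge2$, this puts $y(t)$ in one of finitely many hyperplanes. If $y(T)$ is not regular, then neither is $y_U(t)$ for $t$ close to $T$, because $y_U$ solves \eqref{fluid} by itself there (Lemma \ref{lem:dec}). So the flow sends every irregular $x$, at some rational time $t<T$, into a fixed negligible subset of $(0,\infty)^W$. For each $t$ the flow is locally bi-Lipschitz on its domain in $(0,\infty)^W$, and the claim follows.
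\end{proof}

\subsection{Examples}

\begin{example}[Reversible cases]
On a single link only $\emptyset$ and $I$ are admissible, so $m=1$. The factor $n^{(1-N)/2}$ is then the one given by Stirling's formula for a multinomial coefficient. For $N$ independent queues, $m=N$ almost everywhere and $\pi$ is proportional to $e^{-R}$.
\end{example}

\begin{example}[A tree with two classes]\label{ex:two}
Let $\C=\{\eta\ge0:\eta_1\le c,\ \eta_1+\eta_2\le1\}$ with $c<1$. Assume $\rho_2<1-c$ and $\rho_1/c<\rho_1+\rho_2=\gamma<1$. The admissible sets are $\emptyset$, $\{1\}$ and $I=S^*$. Nondegeneracy means that
$$\kappa_1=\mu_1\Big(1-\frac{\rho_1}c\Big)\quad\text{and}\quad\kappa_2=\mu_2\Big(1-\frac{\rho_2}{1-c}\Big)$$
are distinct.

If $\kappa_1>\kappa_2$, the quantity $y_1/c-y_2/(1-c)$ is negative at $x^*$ and has negative derivative wherever it vanishes. The two classes then form one block until they empty. If $\kappa_1<\kappa_2$, they cannot empty as one block, because $\eta_1^{\emptyset,I}>c$. Nor can they empty together as two blocks, because their prices $\kappa_i(T-t)$ would be in the wrong order. Theorem \ref{thm:tail} gives
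$$\P(|X|\ge n)\sim\begin{cases}C\,\gamma^n&\text{if }\kappa_1>\kappa_2,\\ C\sqrt n\,\gamma^n&\text{if }\kappa_1<\kappa_2.\end{cases}$$
For $c=1/2$ and $\rho=(0.2,0.3)$, the transition occurs at $\mu_2/\mu_1=3/2$.
\end{example}

\begin{example}[A tree with $N$ classes]\label{ex:N}
Take a root link of capacity $1$ and $N\ge2$ access links of capacity $c\in(\frac1N,\frac1{N-1})$, so that $f(S)=\min(1,c\,\#S)$. Give all classes the same load, smaller than $1-(N-1)c$. Adding a class to any set increases $f$ by at least $1-(N-1)c$. So every set is admissible and (N1) holds. The unique bottleneck is $I$, and $m^*=N$. By Theorem \ref{thm:tail}, both orders $\gamma^n$ and $n^{(N-1)/2}\gamma^n$ occur under PF with the same arrival rates and the same mean sizes.
\end{example}

\section{Exact asymptotics for Markovian dynamics}\label{sec:exact}

For an admissible set $U$, define
$$h_U(z)=\frac{\pi(z)}{e^{-R(z_U)}\,\pi^U(z_{I\setminus U})}.$$
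Together with Lemma \ref{lem:ae}, the case $U=I$ of the following statement is Theorem \ref{thm:main}.

\begin{theorem}\label{thm:gen}
In a stable, nondegenerate polymatroid network with exponential sizes, let $x$ be regular with admissible support $U$. There is $H(x)\in(0,\infty)$ such that
$$h_U(z)\sim H(x)\,n^{(m(x)-\#U)/2}\qquad\text{as }n\to\infty\text{ and }z/n\to x .$$
\end{theorem}

We argue by induction on $N$. In this section we therefore assume the theorem for the residual networks of nonempty admissible sets.

An event depending on $n$ is \emph{overwhelming} if its complement has probability at most $e^{-\delta n}$ for large $n$. We use the exponential form of Kurtz's theorem \cite[Section 4]{DN}, as follows. Let $y$ solve $\dot y=b(y)$ on $[0,t]$, with $b$ Lipschitz near this path. Consider a chain $Y$ with unit jumps and bounded rates, whose drift is $b(z/n)+o(1)$ uniformly for $z/n$ near the path. If $Y(0)/n\to y(0)$, then $\{\sup_{s\le t}|Y(ns)/n-y(s)|<\epsilon\}$ is overwhelming for every $\epsilon>0$.

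\subsubsection*{A Lyapunov function and an a priori bound}

Geometric ergodicity and the logarithmic decay rate are in \cite{JL}. We need the rate for single states, uniformly up to the boundary, so we give a proof.

\begin{proposition}\label{prop:apriori}
In a stable polymatroid network, $X$ is ergodic and $\pi(z)\le e^{-R(z)+o(|z|)}$ as $|z|\to\infty$. Under $\pi$, the hitting time of $0$ has an exponential tail.
\end{proposition}

\begin{proof}
Fix $\theta\in(0,1)$. For an integer $k\geq 1$, put $a=1/k$, $\ell=k^k$ and
$$\chi(t)=\Big(\frac t{t+\ell}\Big)^a,\qquad\psi(t)=t\chi(t),\qquad G(z)=\exp\big(\theta R(\psi(z))\big),$$
where $\psi$ acts on each coordinate. We have $0\le t-\psi(t)\le\ell$ and $\chi\le\psi'\le(1+a)\chi$. Moreover,
\begin{equation}\label{ratio}
t/s\le\psi(t)/\psi(s)\le(t/s)^{1+a}\qquad\text{for }0<s\le t .
\end{equation}
Let $\Delta$ be the generator of $X$. We claim that, for some $k$, $\Delta G\le-G/k$ on $\{|z|\ge\ell\}$.

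Suppose not. Then for each $k$ there is a state $z$ with $|z|\ge\ell$ and $\sum_i(d_i^++d_i^-)>-1/k$, where
$$d_i^+=\lambda_i\Big(\frac{G(z+e_i)}{G(z)}-1\Big),\qquad d_i^-=\mu_i\phi_i(z)\Big(\frac{G(z-e_i)}{G(z)}-1\Big),$$
and $d_i^-=0$ if $z_i=0$. Note that
\begin{equation}\label{incr}
\log\frac{G(z\pm e_i)}{G(z)}=\pm\theta\int_0^1\psi'(z_i\pm s)\log\frac{\phi_i(\psi(z\pm se_i))}{\rho_i}\,ds .
\end{equation}
Pass to a subsequence along which each $z_i$ is constant or tends to infinity, $\phi_i(z)/\rho_i\to r_i$, and $\chi(z_i)\to b_i\in[0,1]$.

If $z_i\to\infty$, then \eqref{ratio} and (P1) show that $\phi_i(\psi(z\pm se_i))/\rho_i\to r_i$, and $\psi'(z_i\pm s)\to b_i$, uniformly in $s$. If in addition $r_i>0$, we obtain
\begin{equation}\label{limit}
d_i^++d_i^-\to\lambda_i\big(r_i^{\theta b_i}-1\big)\big(1-r_i^{1-\theta b_i}\big)\le0 .
\end{equation}

Two cases remain. Either $z_i\to\infty$ and $r_i=0$, or $z_i$ is constant, in which case $b_i=0$ and $\psi'\to0$ uniformly on $[0,z_i+1]$. In both cases \eqref{incr} gives $\limsup d_i^+\le0$. If $z_i\ge1$, then \eqref{ratio} and (P3) give $\phi_i(\psi(z-se_i))\ge\delta(1-s)^2\phi_i(z)^{1+a}$. Hence
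$$d_i^-\le\mu_i\phi_i(z)\big((C/\phi_i(z))^{\beta}-1\big),\qquad\beta=\theta(1+a)^2\chi(z_i)\to\theta b_i<1 .$$
The right-hand side tends to $0$, because $r_i=0$ or $b_i=0$.

The block of highest price is tight, so it contains a class $i$ with $\phi_i(z)\ge\rho_i/\gamma$. We may take $i$ fixed along the subsequence. Its price is at least $|z|/f(I)$, so $z_i\ge\delta\ell$ and $b_i=1$. For this class the limit \eqref{limit} is strictly negative. This is a contradiction, and the claim is proved.

The drift inequality implies that $X$ is ergodic, that $\sum_z\pi(z)G(z)<\infty$, and that the hitting time of $0$ has an exponential moment under $\pi$ \cite{MT}. Since $R$ is continuous and homogeneous, $R(\psi(z))=R(z)+o(|z|)$. So $\pi(z)\le e^{-\theta R(z)+o(|z|)}$, and $\theta<1$ is arbitrary.
\end{proof}

\subsubsection*{Control of the emptied classes}

\begin{lemma}\label{lem:micro}
Let $U\ne\emptyset$ be admissible.
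\begin{enumerate}[(a)]
\item We have $\pi^U(u)=e^{-R^U(u)+o(|u|)}$.
\item Let $X^*$ be the time reversal of the residual network of $U$, started from a state $u_n$ with $|u_n|=o(n)$. Fix $\epsilon>0$ and $0\le t_1<t_2$. With overwhelming probability, $|X^*|<\epsilon n$ throughout $[0,nt_2]$, and $X^*$ visits $0$ during $[nt_1,nt_2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The balance equations and (P2) give
\begin{equation}\label{harnack}
\pi^U(u+e_i)\ge\delta\,\pi^U(u),\qquad\pi^U(u-e_i)\ge\delta\,\frac{u_i}{|u|}\,\pi^U(u).
\end{equation}

(a) The upper bound is Proposition \ref{prop:apriori}. For the lower bound, it suffices by compactness to treat states $u$ with $|u|=n\to\infty$ and $u/n\to x$. By Lemma \ref{lem:ae}, the residual network has a regular point $x'$ with $x_i<x_i'<x_i+\epsilon$ for all $i\notin U$. The induction hypothesis gives $\pi^U(\lfloor nx'\rfloor)=e^{-nR^U(x')+o(n)}$. One reaches $u$ from this state by removing $k_i\le2\epsilon n$ flows of each class $i$. By \eqref{harnack},
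$$\frac{\pi^U(u)}{\pi^U(\lfloor nx'\rfloor)}\ge\prod_ik_i!\,(\delta/n)^{k_i}\ge e^{-Cn\epsilon\log(1/\epsilon)} .$$
Now let $\epsilon\to0$.

(b) Suppose first that $X^*$ is stationary. Both events then have the same probability as for the forward process, and they are overwhelming by Proposition \ref{prop:apriori}. For the first event we use that the rates are bounded, so that a set $F$ is visited before time $t$ with probability at most $(1+Ct)\pi^U(F)$. Conditioning on $X^*(0)=u_n$ multiplies probabilities by at most $1/\pi^U(u_n)$, which is $e^{o(n)}$ by \eqref{harnack}.
\end{proof}

\subsubsection*{Change of measure between emptying times}

For $x$ with admissible support $U$ and $a\in\R$, let $\overline H_a(x)$ and $\underline H_a(x)$ be the upper and lower limits of $n^{-a}h_U(z)$ as $n\to\infty$ and $z/n\to x$.

\begin{lemma}\label{lem:transport}
Let $y$ solve \eqref{fluid} with constant admissible support $U\ne\emptyset$ on $[0,t]$. Let $B(i,s)$ be the block of $y(s)$ containing $i$, and put
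$$J(t)=\exp\Big(\frac12\int_0^t\sum_{i\in U}\dot y_i(s)\Big(\frac1{y_i(s)}-\frac1{|y_{B(i,s)}(s)|}\Big)ds\Big).$$
If $\overline H_a(y(t))<\infty$, then
$$J(t)\,\underline H_a(y(t))\le\underline H_a(y(0))\le\overline H_a(y(0))\le J(t)\,\overline H_a(y(t)).$$
\end{lemma}

\begin{proof}
Choose $\epsilon$ so small that the $2\epsilon$-neighbourhood of the path is relatively compact in the region of Lemma \ref{lem:dec}. For $z/n$ in this neighbourhood, Proposition \ref{prop:apriori} and Lemma \ref{lem:micro}(a) give $h_U(z)\le e^{o(n)}$.

Let $Y=(Z,X^*)$ have independent components. Here $X^*$ is as in Lemma \ref{lem:micro}, and $Z$ moves on the coordinates in $U$ with rates
\begin{align*}
q^*(z,z+e_i)&=\mu_i\phi_i(z+e_i)\,e^{R(z)-R(z+e_i)}=\lambda_i\,e^{\partial_iR(z+e_i)-R(z+e_i)+R(z)},\\
q^*(z,z-e_i)&=\lambda_i\,e^{R(z)-R(z-e_i)}=\mu_i\phi_i(z)\,e^{R(z)-R(z-e_i)-\partial_iR(z)} .
\end{align*}
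Let $\Delta^*$ be the generator of $Y$. Divide the balance equation for $\pi$ at $z$ by $e^{-R(z_U)}\pi^U(z_{I\setminus U})$. By Lemma \ref{lem:dec} we obtain $\Delta^*h_U(z)+v(z_U)h_U(z)=0$ near the path, where
$$v(z)=\sum_{i\in U}\big(q^*(z,z+e_i)-\lambda_i+q^*(z,z-e_i)-\mu_i\phi_i(z)\big).$$
The other classes do not contribute to $v$, because $\pi^U$ is exactly stationary for them.

The gradient of $R$ on $(0,\infty)^U$ is locally Lipschitz and $0$-homogeneous. So the exponents in the last expressions for $q^*$ are $O(1/n)$. Hence $v=O(1/n)$, and the drift of $Z_i$ is $\lambda_i-\mu_i\phi_i+O(1/n)$. For almost every $s$, Proposition \ref{prop:fluid}(a) shows that $R$ is smooth near $y(s)$ in $\R^U$, with $\partial_i^2R(y)=1/y_i-1/|y_{B(i,s)}|$. For such $s$, Taylor's formula gives
\begin{equation}\label{pot}
n\,v(z)\to\frac12\sum_{i\in U}\dot y_i(s)\,\partial_i^2R(y(s))\qquad\text{as }z/n\to y(s).
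\end{equation}

Start $Y$ from $z_n$, where $z_n/n\to y(0)$. Let $\tau$ be the minimum of $nt$ and the first time $s$ at which $|Y(s)/n-y(s/n)|\ge\epsilon$. Only finitely many states can be visited up to $\tau$, so optional stopping gives
$$h_U(z_n)=\E\Big[\exp\Big(\int_0^\tau v(Z(s))\,ds\Big)\,h_U(Y(\tau))\Big].$$
The exponential is bounded. By Kurtz's theorem, \eqref{pot} and bounded convergence, it tends to $J(t)$ in probability. By Kurtz's theorem and Lemma \ref{lem:micro}(b), the event $\{\tau=nt\}$ is overwhelming. Since $h_U\le e^{o(n)}$, its complement contributes $O(e^{-\delta n})$. On $\{\tau=nt\}$, the variable $n^{-a}h_U(Y(\tau))$ is bounded if $\epsilon$ is small, because $\overline H_a(y(t))<\infty$. Finally $Y(\tau)/n\to y(t)$ in probability. The inequalities follow.
\end{proof}

\subsubsection*{The emptying of a block}

\begin{proposition}\label{prop:empty}
Let $U\subsetneq W$ be admissible. Put $B=W\setminus U$, $V=I\setminus W$, $c=f_U(B)$ and $\eta=\eta^{U,B}$. Assume that $|\eta_S|<f_U(S)$ for $\emptyset\ne S\subsetneq B$, and define
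$$\nu(z)=|z|!\prod_{i\in B}\frac{(\rho_i/c)^{z_i}}{z_i!},\qquad z\in\Z_+^B .$$
There is $K\in(0,\infty)$ with the following property. If $y$ has support $B$ and its direction is close enough to that of $\eta$, then
$$\pi^U(z)\sim K\,\nu(z_B)\,\pi^W(z_V)\qquad\text{as }n\to\infty\text{ and }z/n\to y .$$
\end{proposition}

\begin{proof}
We work in the residual network of $U$. Put
$$\xi(z)=\frac{c\,z_B}{|z_B|},\qquad\omega(z)=\sum_{i\in B}\frac{z_i}{\mu_i},\qquad g(z)=\frac{\pi^U(z)}{\nu(z_B)\,\pi^W(z_V)} .$$
On the open simplex $\{\xi\in(0,\infty)^B:|\xi|=c\}$, the function $D(\xi)=\sum_B(\mu_i\xi_i-\lambda_i\log\xi_i)$ is strictly convex with minimum at $\eta$. Fix $d'>d>D(\eta)$ such that the inequalities $|\xi_S|<f_U(S)$, $\emptyset\ne S\subsetneq B$, hold on the compact set $\{D\le d'\}$. Define the sets of states
\begin{align*}
\Omega&=\{z:\ \omega(z)\ge L_0,\ D(\xi(z))\le d',\ |z_V|\le\epsilon|z_B|\},\\
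\Gamma&=\{z\neq 0:\ z_V=0,\ D(\xi(z))\le d\},\qquad\Gamma_L=\Gamma\cap\{\omega\le L\}.
\end{align*}
Take $\epsilon$ small and $L_0$ large. By Lemma \ref{lem:dec}, $\phi^U(z)=\xi(z)+\phi^W(z_V)$ on $\Omega$ and at the neighbouring states. At these states, Stirling's formula gives
\begin{equation}\label{stirling}
\nu(z_B)\,e^{R^U(z_B)}\sim C\Big(|z_B|\Big/\prod_{i\in B}z_i\Big)^{1/2}\qquad\text{as }|z|\to\infty,
\end{equation}
with $C$ depending only on $\#B$. So $g(z)\le e^{o(|z|)}$ there, by Proposition \ref{prop:apriori} and Lemma \ref{lem:micro}(a).

Let $Z$ be the processor-sharing queue with classes $B$ and capacity $c$. It is ergodic, since $|\rho_B|<c$, and reversible with respect to $\nu$. Let $X^*$ be an independent time reversal of the residual network of $W$. The balance equations for $\pi^U$ say that $g$ is harmonic on $\Omega$ for $Y=(Z,X^*)$.

\paragraph{First step: going down by one scale.}
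Start $Y$ from $z\in\Omega$ and put $T_z=\omega(z)/(c-|\rho_B|)$. Let $\tau$ be the minimum of three times: the exit time from $\Omega\cap\{\omega\le2\omega(z)\}$, the first time after $T_z/2$ at which $X^*=0$, and $2T_z/3$. Define
$$\mathcal E=\Big\{Y(\tau)\in\Gamma,\ \tfrac14\omega(z)\le\omega(Y(\tau))\le\tfrac34\omega(z)\Big\},\qquad \mathrm{err}(z)=\E_z\big[(1+g(Y(\tau)))1_{\mathcal E^c}\big].$$
Suppose that $z/n\to y$, where $y$ has support $B$ and $D(\xi(y))\le d$. Along the fluid path of $Z$ from $y$, the workload $\omega$ decreases at rate $c-|\rho_B|$. By \eqref{dissip}, $D(\xi)$ decreases strictly unless $\xi=\eta$, so it is smaller than $d$ at positive times. By Kurtz's theorem and Lemma \ref{lem:micro}(b), $\mathcal E$ is overwhelming. Hence
\begin{equation}\label{err}
\mathrm{err}(z)=O(e^{-\delta n}).
\end{equation}
The directions of $\Gamma$ lie in a compact set of such $y$. So there is $L_1>\max(L_0,2)$ such that $\mathrm{err}(z)\le1/\omega(z)$ on $\Gamma\setminus\Gamma_{L_1}$.

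\paragraph{Second step: iteration.}
Let $u$ be subharmonic on $\Omega$, with $0\le u\le C_0(1+g)$. For $z\in\Gamma\setminus\Gamma_{L_1}$, optional stopping at $\tau$ gives a state $z'\in\Gamma$ such that
$$\omega(z')\le\tfrac34\omega(z),\qquad u(z)\le u(z')+C_0/\omega(z).$$
Iterating, we obtain for every $L\ge L_1$
\begin{equation}\label{maxpr}
\sup_\Gamma u\le\max_{\Gamma_L}u+4C_0/L .
\end{equation}
In particular $g$ is bounded on $\Gamma$. In the same way $g(z)\ge(1-1/\omega(z))\,g(z')$ for some $z'\in\Gamma$ with $\omega(z')\le\frac34\omega(z)$. Since $g>0$ on the finite set $\Gamma_{L_1}$, this gives $\inf_\Gamma g>0$.

Let $g_L(z)$ be the expected value of $g$ at the first visit of $Y$ to $\Gamma_L$. It is bounded by $\sup_\Gamma g$. The function $|g-g_L|$ vanishes on $\Gamma_L$ and is subharmonic on $\Omega$. So \eqref{maxpr} gives
\begin{equation}\label{approx}
\sup_\Gamma|g-g_L|\le C/L,
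\end{equation}
with $C$ independent of $L$.

\paragraph{Third step: $g_L$ has a limit at infinity in $\Gamma$.}
Run $Z$ with the clock $ds=dt/|Z(t)|$ until it empties. This gives a branching process $\hat Z$ in which an individual of type $i$ dies at rate $c\mu_i$ and gives birth to type $j$ at rate $\lambda_j$. Put $\kappa=\kappa^{U,B}>0$, $\alpha=c\kappa$ and $r_i=1/(\mu_i-\kappa)$. With $M$ as in \eqref{matrix}, we have $M^\top r=-\alpha r$. Hence $e^{\alpha s}\langle r,\hat Z(s)\rangle$ is a martingale. Its variance is at most
$$C\int_0^se^{2\alpha s'}\,\E_z|\hat Z(s')|\,ds'\le C\langle r,z\rangle e^{\alpha s}.$$

Fix a large $w$. For large $z\in\Gamma$, define $s_z$ by $\langle r,z\rangle e^{-\alpha s_z}=w$. Let $t_z=\int_0^{s_z}|\hat Z(s)|\,ds$ be the corresponding stopping time of $Y$. By Doob's inequality, $\langle r,\hat Z\rangle\ge w/2$ throughout $[0,s_z]$ with probability at least $1-C/w$. If $w$ is large compared with $L$, then $Y$ does not visit $\Gamma_L$ before $t_z$ on this event. Therefore
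\begin{equation}\label{markov}
\big|g_L(z)-\E_z\,g_L(Y(t_z))\big|\le C/w .
\end{equation}

We check that $\hat Z(s_z)$ converges in law as $|z|\to\infty$, by the usual argument for subcritical branching processes \cite{JS}. Fix $\zeta\in[0,1]^B$ and put $a_i(s)=1-\E_{e_i}\prod_j\zeta_j^{\hat Z_j(s)}$. Then $a(s)=O(e^{-\alpha s})$, and the backward equation is
$$a'=M^\top a-\langle\lambda_B,a\rangle\,a .$$
The matrix $e^{\alpha s}e^{sM^\top}$ converges to a projection onto the line spanned by $r$. By variation of constants and dominated convergence, $e^{\alpha s}a(s)\to b(\zeta)\,r$ for some number $b(\zeta)$. The generating function $\prod_i(1-a_i(s_z))^{z_i}$ of $\hat Z(s_z)$ thus tends to $e^{-wb(\zeta)}$. The laws are tight, since $\E_z\langle r,\hat Z(s_z)\rangle=w$, so they converge.

Moreover $t_z\to\infty$ in probability, and $X^*$ starts from $0$ and is independent of $Z$. So $Y(t_z)$ converges in law, to the product of the limit above and $\pi^W$. The expectation in \eqref{markov} therefore converges. As $w$ is arbitrary, $g_L(z)$ converges.

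\paragraph{Last step.}
By \eqref{approx}, $g$ has a limit $K$ at infinity in $\Gamma$, and $0<K<\infty$ by the second step. If $z/n\to y$ as in the first step, then \eqref{err} gives $g(z)=\E_z[g(Y(\tau))1_{\mathcal E}]+o(1)\to K$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:gen}]
We use induction on $m(x)$. For $x=0$ we have $h_\emptyset=1$. Let $x\ne0$ be regular, with admissible support $W$ and first emptying time $T$. Let $U$ be the support of $y(T)$ and $B=W\setminus U$. The point $y(T)$ is regular and $m(y(T))=m(x)-1$. Put $a=(m(x)-1-\#U)/2$ and fix $\epsilon\in(0,1)$.

Take $t<T$ close enough to $T$, and let $n\to\infty$ and $z/n\to y(t)$. By the statement at $y(T)$, all limit points of $n^{-a}h_U(z)$ lie between $(1-\epsilon)H(y(T))$ and $(1+\epsilon)H(y(T))$. By Lemma \ref{lem:dec} (trivially if $U=\emptyset$), $R(z_W)=R(z_U)+R^U(z_B)$. By Proposition \ref{prop:fluid}(b), we may apply Proposition \ref{prop:empty} at $y_B(t)$. With \eqref{stirling}, this gives
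$$\frac{h_W(z)}{h_U(z)}=e^{R^U(z_B)}\,\frac{\pi^U(z_{I\setminus U})}{\pi^W(z_{I\setminus W})}\sim K'\,n^{(1-\#B)/2}\Big(|y_B(t)|\Big/\prod_{i\in B}y_i(t)\Big)^{1/2},$$
where $K'>0$ depends only on the network, $U$ and $B$.

Put $a'=a+(1-\#B)/2=(m(x)-\#W)/2$. The numbers $\overline H_{a'}(y(t))$ and $\underline H_{a'}(y(t))$ are thus positive and finite, with ratio at most $(1+\epsilon)/(1-\epsilon)$. By Lemma \ref{lem:transport} the same holds at $x$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The proof gives the recursion
$$H(x)=K'\,H(y(T))\,\lim_{t\uparrow T}J(t)\Big(|y_B(t)|\Big/\prod_{i\in B}y_i(t)\Big)^{1/2}.$$
If the partition into blocks changes finitely often along the trajectory, this integrates to
$$H(x)^2=\frac{K''}{\prod_{i\in W}x_i}\ \prod_{(B,s,s')}\frac{|y_B(s)|}{|y_B(s')|}.$$
The product runs over the maximal intervals $(s,s')$ on which a set $B$ is a block, and the denominator is omitted when $B$ empties at $s'$. The constant $K''$ is not explicit. It depends on $x$ only through the ordered list of the blocks that empty.
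\end{remark}

\section{The total number of flows and its sensitivity}\label{sec:tail}

In this section $U=S^*$ and $V=I\setminus U$. For nonempty $S\subset V$, uniqueness of the bottleneck gives $|\rho_S|<\gamma f_U(S)$. So $U$ is admissible, and $R^U(u)\ge|u|\log(1/\gamma')$ for some $\gamma'<\gamma$. By Proposition \ref{prop:apriori},
\begin{equation}\label{summable}
\sum_u\pi^U(u)\,\gamma^{-|u|}<\infty .
\end{equation}
By Proposition \ref{prop:fluid}(b), the blocks that empty along the trajectory from $x^*$ determine a chain of admissible sets from $\emptyset$ to $U$. There are thus at most $m^*$ such blocks. Hence
\begin{equation}\label{count}
m(x^*)\le m^*,\qquad\text{and }x^*\text{ is regular if equality holds.}
\end{equation}
Equality can be forced by separating the time scales.

\begin{lemma}\label{lem:sep}
Let $\emptyset=A_0\subsetneq\dots\subsetneq A_{m^*}=U$ be admissible sets, and put $\underline\mu_j=\min_{i\in U\setminus A_j}\mu_i$ for $0\le j<m^*$. There is a constant $L$, depending only on $f$ and $\rho$ and locally bounded in $\rho$, such that $m(x^*)=m^*$ whenever all the ratios $\underline\mu_{j+1}/\underline\mu_j$ exceed $L$.
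\end{lemma}

\begin{proof}
Let $t_j$ be the time at which the last class of $U\setminus A_j$ empties. Since $\dot y_i\ge-\mu_if(I)$, we have $t_j\ge\delta/\underline\mu_j$.

By admissibility and \eqref{concat}, there is $\epsilon>0$ such that $\phi(y)_{A_j}+(1+\epsilon)\rho_{I\setminus A_j}\in\C$ for all $y$. Optimality of $\phi(y)$ and the inequality $\log s\le s-1$ then give
$$\sum_{i\notin A_j}y_i\,\phi_i(y)/\rho_i\ge(1+\epsilon)\sum_{i\notin A_j}y_i .$$
Put $F=\sum_{i\in U\setminus A_j}y_i^2/\lambda_i$ and $\underline\lambda=\min_{U\setminus A_j}\lambda_i$. Then $F(0)\le1/\underline\lambda$ and $\dot F\le-2\epsilon(\underline\lambda F)^{1/2}$. Hence $t_j\le1/(\epsilon\underline\lambda)\le C/\underline\mu_j$. For $L=C/\delta$ the $m^*$ times $t_j$ are distinct, and \eqref{count} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
\emph{(a), balanced fairness.} On a polymatroid, the BF stationary measure is proportional to $\Phi(z)\prod_i\rho_i^{z_i}$. Here $\Phi(0)=1$, and $f(S)\Phi(z)=\sum_{i\in S}\Phi(z-e_i)$ when $z$ has support $S\neq\emptyset$ \cite{SdV,BCSV}. Let $G_S(t)$ be the sum of $\Phi(z)\prod_i(t\rho_i)^{z_i}$ over the states with support $S$. Then $G_\emptyset=1$ and
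$$G_S(t)=\frac{t\sum_{i\in S}\rho_i\,G_{S\setminus\{i\}}(t)}{f(S)-t|\rho_S|}.$$
Expanding this recursion writes $\sum_SG_S$ as a sum over chains of sets, in which each set occurs at most once. The pole closest to the origin is therefore $1/\gamma$, and it is simple. Its contributions all have the same sign. The tail is thus equivalent to $C\gamma^n$.

\emph{(a), proportional fairness.} By \eqref{count}, only the asymptotic formula remains to be proved. On $\{|x|=1\}$ we have $R(x)\ge\log(1/\gamma)$. Equality means that $\phi(x)=\rho/\gamma$ on the support of $x$. The only nonempty tight set for $\rho/\gamma$ is $U$, so Lemma \ref{lem:struct}(a) then forces $x=x^*$. By Proposition \ref{prop:apriori}, the states with $|z|=n$ and $|z/n-x^*|>\epsilon$ have total mass $O(\gamma^ne^{-\delta n})$.

For $z/n$ near $x^*$, the set $U$ is the only block of $z_U$. Let $\nu$ be as in Proposition \ref{prop:empty}, for the block $U$ and the capacity $f(U)$. Theorem \ref{thm:gen} and Stirling's formula give
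$$\pi(z)\sim C\,n^{(m(x^*)-1)/2}\,\nu(z_U)\,\pi^U(z_V)\qquad\text{as }z/n\to x^* .$$
On $\{|z_U|=k\}$, the measure $\gamma^{-k}\nu$ is the multinomial law with parameters $k$ and $x^*$. By the law of large numbers, \eqref{summable} and dominated convergence, for every $\epsilon>0$,
$$\gamma^{-n}\sum_{|z|=n,\ |z/n-x^*|\le\epsilon}\nu(z_U)\,\pi^U(z_V)\longrightarrow\sum_u\pi^U(u)\,\gamma^{-|u|}.$$
Letting $\epsilon\to0$ gives $\P(|X|=n)\sim C\,n^{(m(x^*)-1)/2}\gamma^n$. Summing over the levels above $n$ gives the tail.

\emph{(b).} By scaling time, we may assume in the first claim that $\mu$ is close to $(1,\dots,1)$. For $\mu=(1,\dots,1)$, the convex function $D$ has its unique minimum on $\{\eta\in(0,\infty)^U:|\eta|=f(U)\}$ at $\rho_U/\gamma=\phi(x^*)$. So for nearby $\mu$, the set $\{D\le D(\rho_U/\gamma)\}$ of this simplex lies in a neighbourhood of $\rho_U/\gamma$ where no nonempty proper subset of $U$ is tight. By \eqref{dissip}, $\phi(y(t))$ stays in this set. Thus $U$ remains a single block, and by Proposition \ref{prop:fluid}(b) it empties all at once. The second claim follows from Lemma \ref{lem:sep} and \eqref{count}, since the nondegenerate $\mu$ form a dense open set.

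\emph{(c).} Split each class $i$ into two exponential subclasses $i'$ and $i''$, with
$$\lambda_{i'}+\lambda_{i''}=\lambda_i,\qquad\rho_{i'}+\rho_{i''}=\rho_i .$$
Give a set of subclasses the rank of the set of classes that it meets. This defines a polymatroid. By Lemma \ref{lem:struct}(a), PF gives each flow the same rate as before the split. The split network is therefore the original network with mixed exponential sizes, and with the same arrival rates and mean sizes.

The bottleneck of the split network consists of the subclasses of $S^*$. An admissible set cannot contain exactly one of $i',i''$, because the other would have no residual capacity. So the admissible sets correspond to the original ones, and $\gamma$ and $m^*$ are unchanged.

The free parameters $(\lambda_{i'},\rho_{i'})_i$ range over the box $\prod_i(0,\lambda_i)\times(0,\rho_i)$. On this box the functions $\kappa^{A,B}$ and $\kappa^{A,B}-\kappa^{A\cup B,B'}$ are real analytic. None of them vanishes identically, as we check on the subset where $\mu_{i'}=\mu_{i''}=\mu_i$ for all $i$. If $B$ (and $B'$, when present) are unions of whole classes, the function takes a nonzero value from the original network. Otherwise one of these sets contains exactly one of some pair $i',i''$, and moving load between these two subclasses changes the function strictly monotonically. Nondegenerate parameters are thus dense in the box.

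Now take $\rho_{i'}=\rho_i/2$ for all $i$. With a chain as in Lemma \ref{lem:sep}, take $\mu_{i'}=\epsilon^{\,m^*-j}$ for $i\in A_{j+1}\setminus A_j$, and $\mu_{i'}=\mu_i$ for $i\notin U$. As $\epsilon\to0$, the $\mu_{i''}$ stay away from $0$. So for small $\epsilon$ we have $\underline\mu_j=\epsilon^{\,m^*-j}$, and the condition of Lemma \ref{lem:sep} holds on a neighbourhood of these parameters. Choose a nondegenerate point in that neighbourhood and apply (a).
\end{proof}

\begin{remark}\label{rem:sharp}
When $m^*=\#S^*$, as in Example \ref{ex:N}, no choice of size distributions gives a larger order than Theorem \ref{thm:tail}(c). Indeed, the mPF rates $\rho_ie^{R(z)-R(z-e_i)}$ are at most $\phi_i(z)$, by convexity. By (P4) and the sample-path comparison of \cite{BP04} and \cite[Section 4]{JL}, the PF network started empty is dominated at all times by the stationary mPF network, whatever the size distributions. The law of the latter is proportional to $e^{-R}$ for all size distributions with the given means \cite{Z07}. The summation in the proof of (a), with $e^{-R^U}$ in place of $\pi^U$, shows that its tail has order $n^{(\#S^*-1)/2}\gamma^n$.
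\end{remark}

\section{Conclusion}

On nondegenerate Markovian polymatroid networks, proportional fairness departs from the insensitive allocations at the first order beyond large deviations. In regular directions, each additional emptying time of the fluid model multiplies the stationary measure by $\sqrt n$, and the number of these times depends on the flow sizes.

Our results do not cover degenerate parameters or irregular directions. In particular, we have not shown that the specific direction $x^*$ is regular for almost all parameters. The proofs also rely on the exact decoupling of Lemma \ref{lem:dec}. For capacity sets that are not polymatroids this decoupling can fail, and the prefactor remains to be found.

\begin{thebibliography}{99}
\small

\bibitem{BCSV} T. Bonald, C. Comte, V. Shah and G. de Veciana. Poly-symmetry in processor-sharing systems. \emph{Queueing Syst.}, 86, 2017.

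\bibitem{BP03} T. Bonald and A. Prouti\`ere. Insensitive bandwidth sharing in data networks. \emph{Queueing Syst.}, 44, 2003.

\bibitem{BP04} T. Bonald and A. Prouti\`ere. On stochastic bounds for monotonic processor sharing networks. \emph{Queueing Syst.}, 47, 2004.

\bibitem{BR} F. Bouchet and J. Reygner. Generalisation of the Eyring--Kramers transition rate formula to irreversible diffusion processes. \emph{Ann. Henri Poincar\'e}, 17, 2016.

\bibitem{DN} R. W. R. Darling and J. R. Norris. Differential equation approximations for Markov chains. \emph{Probab. Surv.}, 5, 2008.

\bibitem{E70} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and their Applications}. Gordon and Breach, 1970.

\bibitem{FM} R. D. Foley and D. R. McDonald. Bridges and networks: exact asymptotics. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem{F80} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5, 1980.

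\bibitem{G92} S. Grishechkin. On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes. \emph{Adv. Appl. Probab.}, 24, 1992.

\bibitem{JS} A. Joffe and F. Spitzer. On multitype branching processes with $\rho\le1$. \emph{J. Math. Anal. Appl.}, 19, 1967.

\bibitem{JL} M. Jonckheere and S. L\'opez. Large deviations for the stationary measure of networks under proportional fair allocations. \emph{Math. Oper. Res.}, 39:418--431, 2014. Numbering as in arXiv:1207.5908.

\bibitem{KKLW} W. N. Kang, F. P. Kelly, N. H. Lee and R. J. Williams. State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy. \emph{Ann. Appl. Probab.}, 19, 2009.

\bibitem{M07} L. Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \emph{Ann. Appl. Probab.}, 17:809--839, 2007.

\bibitem{MT} S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes. \emph{Adv. Appl. Probab.}, 25, 1993.

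\bibitem{Mi} M. Miyazawa. Light tail asymptotics in multidimensional reflecting processes for queueing networks. \emph{TOP}, 19, 2011.

\bibitem{STZ} D. Shah, J. N. Tsitsiklis and Y. Zhong. Qualitative properties of $\alpha$-fair policies in bandwidth-sharing networks. \emph{Ann. Appl. Probab.}, 24, 2014.

\bibitem{SdV} V. Shah and G. de Veciana. High-performance centralized content delivery infrastructure: models and asymptotics. \emph{IEEE/ACM Trans. Netw.}, 23, 2015.

\bibitem{SW} A. Shwartz and A. Weiss. Induced rare events: analysis via large deviations and time reversal. \emph{Adv. Appl. Probab.}, 25, 1993.

\bibitem{VZZ} M. Vlasiou, J. Zhang and B. Zwart. Insensitivity of proportional fairness in critically loaded bandwidth sharing networks. \emph{Queueing Syst.}, 110, article 18, 2026.

\bibitem{WMSY} W. Wang, S. T. Maguluri, R. Srikant and L. Ying. Heavy-traffic insensitive bounds for weighted proportionally fair bandwidth sharing policies. arXiv:1808.02120.

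\bibitem{Z07} S. Zachary. A note on insensitivity in stochastic networks. \emph{J. Appl. Probab.}, 44, 2007.

\end{thebibliography}

\end{document}
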